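# Deconvolution with conic anisotropy in three dimensions: minimax $L^p$ exponents and the limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies periodic deconvolution in Gaussian white noise in three dimensions, for kernels whose Fourier coefficients degenerate to order $\mu\ge1/2$ along a circular cone. The dipole kernel of magnetic resonance imaging is covered for functions supported in a fixed subcube. The exponent of the minimax $L^p$-risk over balls of $B^s_{q,\infty}$ is determined for all $1\le p,q\le\infty$ and $s>3(1/q-1/p)_+$. It is the minimum of four terms, two of which come from solutions of the wave equation. For $\mu>1/2$ and $q<4$, coefficientwise hyperbolic wavelet estimators miss this exponent throughout their sparse phase. For $\mu>1/2$, the exponents can be attained adaptively over every finite family of such balls if and only if $p\le4$. The upper bounds combine an empirical approximation argument with trilinear restriction and local smoothing estimates.

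## 1. Introduction

A real function $f$ on the torus $\mathbb T^3$ is to be recovered from
$$dY(x)=g*f(x)\,dx+\varepsilon\,dB(x),\tag{1}$$
where $g$ is known, $B$ is a Brownian sheet and $\varepsilon\to0$.

The $L^p$ theory of anisotropic deconvolution has concentrated on kernels whose Fourier transform behaves like a product of univariate factors. Wishart [21] bounds the risk of hyperbolic wavelet estimators for such kernels, and [14, 18] treat the related density model. Two restrictions are pointed out in [21]. The anisotropy must follow the coordinate axes. Also, the regular-smooth bounds stop at $p=2$, because the hyperbolic basis lacks the Temlyakov property.

A central problem of medical imaging falls outside this framework. In quantitative susceptibility mapping [20], tissue susceptibility is observed after convolution with the dipole kernel
$$g_\omega=\frac13-\frac{\omega_3^2}{|\omega|^2},\qquad g_0=0,\tag{2}$$
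whose symbol vanishes on a cone. Inversion amounts to solving a wave equation in which $x_3$ plays the role of time, and errors spread along cones as streaks.

This paper determines the minimax exponent, in every $L^p$ and over all the Besov balls above, for kernels that degenerate on a circular cone. For (2) and square integrable $f$ supported in $[-1/4,1/4]^3$, the risk over the unit ball of $B^s_{q,\infty}$ is $\varepsilon^{\rho+o(1)}$, where
$$\rho=\min\left\{\frac{s}{s+2},\ \frac{s-3/q+3/p}{s-3/q+3/2},\ \frac{s-\kappa+3/p}{s-\kappa+2}\right\},\qquad \kappa=\min\left\{\frac3q,\ \frac1q+\frac12\right\}.$$
A ratio whose denominator is not positive is omitted. The third term is due to a wave that focuses at a point. Kernels that vanish to higher order have a fourth phase.

The focusing wave also obstructs adaptation. For the dipole kernel and the sup norm, the balls of $B^3_{2,\infty}$ and $B^2_{\infty,\infty}$ each have exponent $1/2$, but their union has exponent $7/15$. This contrasts with regular-smooth univariate deconvolution, where one thresholding estimator adapts up to logarithms [6, 10].

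Kernels with zeros have been studied statistically in one dimension [9, 11]. For (2), uniqueness and the propagation of streaks are analysed in [4, 16]. No minimax rate for this kernel appears to have been published.

The method draws on several sources. The estimator fits a finite family of linear tests, like the polyhedral estimates of [12]. The tests are built by Maurey's empirical method [17]. They are analysed with the decomposition of Bourgain and Guth [2], in the form used on the cone in [13], and with the theorems of [1] and [8]. The exponents in the main estimate were suggested by the restriction theorems for orthonormal systems in [7]. The obstruction to adaptation is a two-class argument of the kind used for linear functionals in [3].

### 1.1. Outline of the article

Section 2 defines the kernels and function classes and collects the harmonic analysis. Section 3 constructs the estimator. Section 4 states the results and Section 5 discusses them. The proofs and three auxiliary lemmas are in Section 6.

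## 2. Preliminaries

### 2.1. Notation

Write $f_\omega=\int f(x)e^{-2\pi i\omega\cdot x}dx$ for $\omega=(\omega',\omega_3)\in\mathbb Z^2\times\mathbb Z$, and $\langle x\rangle=1+|x|$. The data are written $\dot Y=g*f+\varepsilon\dot B$. For a class $\mathcal F$,
$$\mathcal R_\varepsilon(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p .$$

In the upper bounds, $\delta>0$ is small, $w=\varepsilon^{-\delta}$, and $N_\varepsilon=\varepsilon^{-C_0}$ for a fixed $C_0\ge1$. The relation $X\lesssim Y$ means $X\le CY$. The relation $X\lessapprox Y$ means $X\le Cw^{C'}Y$, where $C$ may depend on $\delta$ but $C'$ may not. The noise level is assumed small in terms of $\delta$.

### 2.2. Convolution types

Fix $a>0$ and let $\Gamma=\{\omega\in\mathbb R^3:|\omega_3|=a|\omega'|\}$. A real periodic distribution $g$ is of *conic type* $(\nu,\mu)$, with $\nu\ge0$ and $\mu\ge1/2$, if
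$$|g_\omega|\asymp\langle\omega\rangle^{-\nu}\left(\frac{1+\operatorname{dist}(\omega,\Gamma)}{\langle\omega\rangle}\right)^{\mu},\qquad\omega\in\mathbb Z^3.\tag{3}$$
Nothing is assumed about the phase or regularity of $g_\omega$. The kernel (2) satisfies (3), with $a=1/\sqrt2$ and $(\nu,\mu)=(0,1)$, except within unit distance of $\Gamma$.

### 2.3. Besov spaces

Let $\Delta_N$, $N=1,2,4,\dots$, be a smooth radial Littlewood–Paley decomposition. For $N\ge2$ its multiplier is $\psi(\omega/N)$, where $\psi$ is supported in $\{1/2\le|\cdot|\le2\}$. Put
$$\|f\|_{s,q}=\sup_NN^s\|\Delta_Nf\|_q,\qquad\mathcal B(s,q)=\{f\text{ real}:\|f\|_{s,q}\le1\}.$$
Given $p$, the pair $(s,q)$ is *admissible* if $1\le q\le\infty$ and $s>3(1/q-1/p)_+$. Finally,
$$\alpha=\alpha(q)=2/q-1/2,$$
which changes sign at $q=4$.

### 2.4. Decomposition along the cone

Fix a dyadic $N\in[2,N_\varepsilon]$ and work on $\mathbb T_N=\mathbb R^3/N\mathbb Z^3$ with Lebesgue measure. Points are $z=(x,t)$ and frequencies are $(\xi,\tau)=\omega/N$. For a periodic distribution $u$, define
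$$F[u](z)=N^{-\nu-3/2}\sum_\omega\psi(\omega/N)\,g_\omega^{-1}u_\omega\,e^{2\pi i\omega\cdot z/N}.$$
If $u=g*h/\varepsilon$, then $F[u](z)=\sigma^{-1}\Delta_Nh(z/N)$, where $\sigma=\varepsilon N^{\nu+3/2}$.

Let $\mathcal Z\subset\mathbb T_N$ be the grid of mesh $1/8$. By the Plancherel–Pólya inequalities, the $\ell^r(\mathcal Z)$ and $L^r$ norms are equivalent for functions with spectrum in the ball of radius 3. The $\ell^r$ norm is dominated by the $L^r$ norm for spectrum in any fixed ball. For an integer $V\le N^3$, set
$$F^*(V)=\max_{E\subset\mathcal Z,\ |E|=V}\frac1V\sum_{z\in E}|F(z)|.$$
This is a seminorm. For spectrum in the ball of radius 3,
$$F^*(V)\lesssim V^{-1/q}\|F\|_q,\qquad\|F\|_p\lessapprox\max_{V\le N^3}V^{1/p}F^*(V).\tag{4}$$

Let $P$ be a smooth real multiplier that equals one near $\Gamma\cap\{\tau>0\}\cap\operatorname{supp}\psi$ and is supported in a small neighbourhood of this set. Let $\chi(\xi)$ be smooth, radial, compactly supported away from $0$, and equal to one on the support of $P$. Choose $\eta\in C_c^\infty(1,2)$ with $\int\eta=1$ and with vanishing moments of orders $1,\dots,\lceil\mu\rceil$.

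For dyadic $1\le R<N$ let $\eta_R=\eta-\frac12\eta(\cdot/2)$, and let $\eta_N=\eta$. Define $U_R$ as convolution with
$$K_R(x,t)=R^{-1}\eta_R(t/R)\int e^{2\pi i(x\cdot\xi+at|\xi|)}\chi(\xi)\,d\xi.\tag{5}$$
Its multiplier is $\widehat{\eta_R}(R\varsigma)\chi(\xi)$, where $\varsigma=\tau-a|\xi|$. Kernels are periodised without change of notation. For real $u$, define $F^0$ and $G_R$ by
$$F=F^0+2\operatorname{Re}\sum_RR^{\mu-1}U_RG_R,\qquad G_R=R^{1-\mu}PF.\tag{6}$$
The definition of $G_R$ also makes sense for complex $u$.

Fix an integer $J\ge100$ with $J^\delta\ge28$. For $\theta=J^{-k}\ge R^{-1/2}$, let $\mathcal I_\theta$ be the partition of the circle into $1/\theta$ equal arcs. Take a standard smooth partition of unity $\chi_I(\xi/|\xi|)$, with $\chi_I$ supported in the concentric arc $3I$. Inserting $\chi_I$ in (5) defines $K_{R,I}$ and $U_{R,I}$.

The moment conditions and (3) give, on the support of $P\psi$,
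$$|\widehat{\eta_R}(R\varsigma)/g_\omega|\lesssim N^\nu R^\mu\langle R\varsigma\rangle^{-10}.\tag{7}$$
The multipliers $\widehat{\eta_R}(R\varsigma)$ sum to $\hat\eta(\varsigma)$, so the multiplier taking $F$ to $F^0$ is $O(\operatorname{dist}(\cdot,\Gamma)^\mu)$. Counting lattice points, the $L^2(\mathbb T^3)$ norms of the functionals
$$u\mapsto F^0(z),\quad u\mapsto U_RG_R(z),\quad u\mapsto U_{R,I}G_R(z)\quad\text{are}\quad O(1),\quad O(R^{1/2}),\quad O((R\theta)^{1/2}).\tag{8}$$

### 2.5. Local smoothing and trilinear restriction

For any smooth $\chi$ with compact support away from $0$, and any $M$, stationary phase gives [19]
$$\Big|\int e^{2\pi i(x\cdot\xi+at|\xi|)}\chi(\xi)\,d\xi\Big|\lesssim\langle t\rangle^{-1/2}\langle|x|-a|t|\rangle^{-M}.\tag{9}$$
In particular $|K_R|\lesssim R^{-3/2}$. If $\theta\ge wR^{-1/2}$, then also
$$|K_{R,I}|\lesssim R^{-3/2}\mathbb 1_{\Pi_I}+N_\varepsilon^{-20},\tag{10}$$
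where $\Pi_I$ is the image in $\mathbb T_N$ of
$$\{R\le t\le4R,\ \ ||x|-at|\le w,\ \ -x/|x|\in5I\}.$$
To see this, split $\chi_I$ into sectors of angle $R^{-1/2}$. Integration by parts bounds the contribution of the sector with direction $\mathbf e$ by $CR^{-3/2}\langle x\cdot\mathbf e+at\rangle^{-M}\langle R^{-1/2}x\cdot\mathbf e^\perp\rangle^{-M}$. Summing over the sectors gives (10). Since $R\le N$, the sets above meet boundedly many periods, so the $\Pi_I$ have bounded overlap.

Two published theorems are used.

**Local smoothing** [8, Theorem 1.2]. After rescaling, this theorem states that
$$\|e^{2\pi iat|D|}\chi(D)v\|_{L^4(\mathbb R^2\times[R,4R])}\le C_\delta R^{1/4+\delta}\|v\|_{L^4(\mathbb R^2)}.$$
Applying Jensen's inequality to the time convolution in (5) shows that $U_R$ has norm $O(R^\delta)$ on $L^4(\mathbb R^3)$. The same holds on $\mathbb T_N$ by de Leeuw's theorem [5]. The angular projections, smoothly cut off to $|\xi|\asymp1$, map $L^2$ to $\ell^2(L^2)$ and $L^\infty$ to $\ell^\infty(L^\infty)$. Interpolation therefore gives
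$$\|U_Rv\|_4^4+\sum_{I\in\mathcal I_\theta}\|U_{R,I}v\|_4^4\lessapprox\|v\|_4^4.\tag{11}$$

**Trilinear restriction** [1, Theorem 1.16 and Lemma 2.2]. Suppose $v_1,v_2,v_3$ have spectra in the $O(1/R)$-neighbourhoods of three compact smooth surfaces with uniformly transversal normals. Then
$$\|v_1v_2v_3\|_{L^1(\mathbb R^3)}\le C_\delta R^{-3/2+\delta}\prod_i\|v_i\|_2 .$$
The result is stated in [1] on a ball of radius $R$. The global form follows by summing over such balls with band-limited cut-offs.

Now let $\vartheta\ge R^{-1/2}$. Consider three arcs with mutual gaps $\gtrsim\vartheta$ inside an arc of length $O(\vartheta)$. If $v_i$ has spectrum where $|\xi|\asymp1$, $|\varsigma|\lesssim1/R$ and $\xi/|\xi|$ lies in the $i$th arc, then
$$\|v_1v_2v_3\|_1\lesssim R^\delta(R\vartheta)^{-3/2}\prod_i\|v_i\|_2.\tag{12}$$
For $\vartheta\asymp1$ this is the theorem. For small $\vartheta$, normalise $a=1$ and centre the large arc at $(1,0)$. The map
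$$(\tau+\xi_1,\ \xi_2,\ \tau-\xi_1)\mapsto(\tau+\xi_1,\ \xi_2/\vartheta,\ (\tau-\xi_1)/\vartheta^2)$$
preserves the cone, has determinant $\vartheta^{-3}$, and reduces the claim to unit separation with $R\vartheta^2$ in place of $R$. The resulting factor is $\vartheta^{3/2}(R\vartheta^2)^{-3/2}=(R\vartheta)^{-3/2}$.

## 3. Estimation

The estimator is a function in a Besov ball whose normalised residual passes a finite family of linear tests.

### 3.1. The tests

Call $(N,R,V,\lambda)$ *active* if $V\le N^3$, $\lambda$ is a power of two, and
$$\lambda\ge R^{1/4},\qquad Jw\lambda^2\le R,\qquad n_0:=\lambda^4V^{2/3}R^{-2}\ge1.$$
For an active quadruple, put
$$n=\lceil n_0\rceil,\qquad A=\lambda^4V^{1/2},\qquad\Lambda=w^{C_1}\lambda .$$
Let $\theta$ be the smallest power of $1/J$ that is at least $w\lambda^2/R$. Then $\theta\ge wR^{-1/2}$ and $\lambda^2\le R\theta\lessapprox\lambda^2$.

Choose $y_1,\dots,y_n\in\mathbb T_N$ and $c_1,\dots,c_n$ in the complex unit disc, all from fixed grids of mesh about $N_\varepsilon^{-10}$. Form
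$$W_I(z)=\frac An\sum_{k=1}^nc_kK_{R,I}(z-y_k),\qquad W=\sum_{I\in\mathcal I_\theta}W_I\,\mathbb 1\{|W_I|\le3\Lambda\}.\tag{13}$$
Let $E_W$ be a set of $V$ grid points at which $|W|$ is largest, and define
$$\ell_W(u)=\sum_{z\in E_W}\overline{\operatorname{sgn}W(z)}\;U_RG_R[u](z),\qquad\operatorname{sgn}0=1 .$$
Each active quadruple yields at most $\exp(Cn\log\varepsilon^{-1})$ such functionals.

Let $\Omega$ be the symmetric convex set of real $u$ satisfying the following conditions.

- **(T0)** $|u_\omega|\le w$ for $|\omega|\le2$.
- **(T1)** For all $N,R,\theta,I$ as in Section 2.4 and all $z\in\mathcal Z$,
$$|F^0(z)|\le w,\qquad|U_RG_R(z)|\le wR^{1/2},\qquad|U_{R,I}G_R(z)|\le w(R\theta)^{1/2}.$$
- **(T2)** $|\ell_W(u)|\le w^{C_2}\lambda V$ for every active quadruple and every $W$.

The constants $C_1$ and $C_2$ do not depend on $\delta$. They are fixed in Sections 6.3 and 6.2 respectively.

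### 3.2. The estimator

Let $\mathcal A$ be a finite set of admissible pairs. Choose $C_0$ so that $C_0\{s-3(1/q-1/p)_+\}\ge1$ on $\mathcal A$. Order the pairs by decreasing value of the exponent $\rho(s,q)$ defined in (14) below, and enumerate a countable $L^1$-dense subset of each ball.

In the first ball for which this is possible, let $\hat f$ be the first enumerated element with
$$(\dot Y-g*\hat f)/\varepsilon\in2\Omega .$$
If there is no such element in any ball, put $\hat f=0$.

## 4. Convergence results

Consider the following four sets of constants.

| $i$ | phase | $\kappa_i$ | $\ell_i$ | $\beta_i$ |
|---|---|---|---|---|
| 1 | dense | $0$ | $0$ | $\nu+\mu+1$ |
| 2 | spike | $3/q$ | $3/p$ | $\nu+3/2$ |
| 3 | plank | $3/(2q)$ | $3/(2p)$ | $\nu+\mu+3/4$ |
| 4 | focusing | $3/q-\alpha_+$ | $3/p$ | $\nu+\mu+1$ |

Define
$$\rho_i=\frac{s-\kappa_i+\ell_i}{s-\kappa_i+\beta_i},\qquad\rho(s,q)=\min_{1\le i\le4}\rho_i,\tag{14}$$
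with $\rho_i=\infty$ if its denominator is not positive. For admissible pairs all the numerators are positive, $0<\rho<1$, and $\rho$ is continuous. If $q\ge p$, then $\rho=\rho_1$.

**Theorem 1.** *Let $g$ be of conic type $(\nu,\mu)$, let $1\le p\le\infty$, and let $(s,q)$ be admissible. Then, as $\varepsilon\to0$,*
$$\mathcal R_\varepsilon(\mathcal B(s,q))=\varepsilon^{\rho(s,q)+o(1)}.$$

**Theorem 2.** *Let $g$ be of conic type $(\nu,\mu)$.*

*(a) Let $\mathcal A$ be a finite set of admissible pairs. Suppose that $p\le4$, or that $q\le4$ throughout $\mathcal A$, or that $q\ge4$ throughout $\mathcal A$. For every $\delta>0$ there is one estimator with*
$$\sup_{f\in\mathcal B(s,q)}\mathbb E\|\hat f-f\|_p\lesssim\varepsilon^{\rho(s,q)-\delta}\qquad\text{for all }(s,q)\in\mathcal A.$$

*(b) Let $p>4$, and let $(s_1,q_1)$ and $(s_2,q_2)$ be admissible with $q_1<4<q_2$. Put*
$$L_j(t)=s_j-3/q_j+t\,\alpha(q_j),\qquad s^*=\min_{0\le t\le1}\max_{j=1,2}L_j(t),\qquad\rho^*=\frac{s^*+3/p}{s^*+\nu+\mu+1}.$$
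*Then*
$$\mathcal R_\varepsilon\big(\mathcal B(s_1,q_1)\cup\mathcal B(s_2,q_2)\big)\gtrsim\varepsilon^{\rho^*}.$$
*If $\mu>1/2$, then for every $p>4$ there are such pairs with $\rho^*<\rho(s_1,q_1)=\rho(s_2,q_2)$.*

*(c) If $p=\infty$ in (b), the minimax risk over the union is $\varepsilon^{\bar\rho+o(1)}$, where $\bar\rho=\min\{\rho(s_1,q_1),\rho(s_2,q_2),\rho^*\}$.*

**Corollary 1.** *Theorems 1 and 2 hold for the dipole kernel (2), with $(\nu,\mu)=(0,1)$, if each ball is restricted to square integrable functions supported in $Q=[-1/4,1/4]^3$.*

**Remark 1.** Each of the four phases occurs. For $(\nu,\mu)=(0,1)$, $p=\infty$ and $q=2$, the minimum is $\rho_2$ at $s=2$ and $\rho_4$ at $s=10$. For $(\nu,\mu)=(0,2)$, $p=2$, $q=1$ and $s=2$, it is $\rho_3=5/13$.

If $\mu\le1$, the plank phase can be dropped. Indeed, the numerator of $\rho_3$ is the average of those of $\rho_1$ and $\rho_2$, and its denominator is at most the average of theirs. This gives the formula in Section 1. By embedding and the continuity of $\rho$, Theorem 1 also holds for the balls of $B^s_{q,r}$.

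**Remark 2.** Let $g$ be of conic type. Suppose each hyperbolic Meyer wavelet coefficient is estimated by a function of the corresponding empirical coefficient alone, as in [21]. Then the exponent attained is at most
$$\rho_{\rm wav}=\frac{s-3/q+3/p}{s-3/q+\nu+\mu+1},$$
provided this denominator is positive.

To see this, fix a point of $\Gamma$ off the coordinate planes. For every large dyadic $N$ there is a wavelet $\Psi$, with all three scales comparable to $N$, whose Fourier coefficients have size $N^{-3/2}$ at $\asymp N^2$ lattice points within distance 2 of $\Gamma$. Its empirical coefficient has standard deviation $\gtrsim\varepsilon N^{\nu+\mu-1/2}$. That coefficient therefore cannot separate $0$ from $c\varepsilon N^{\nu+\mu-1/2}\Psi$. Taking $N$ as large as the ball allows, and using $\|h\|_p\ge|\langle h,\Psi\rangle|/\|\Psi\|_{p'}$, gives the claim.

If $\mu>1/2$, $q<4$ and $\rho_{\rm wav}<\rho_1$, comparison with (14) shows that $\rho_{\rm wav}<\rho$. For example, with $(\nu,\mu)=(0,1)$, $p=\infty$ and $(s,q)=(3,2)$, the two exponents are $3/7$ and $1/2$.

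**Remark 3.** Take $(\nu,\mu)=(0,1)$, $p=\infty$ and the pairs $(3,2)$ and $(2,\infty)$. Both have $\rho=1/2$, while $s^*=7/4$ and $\bar\rho=7/15$. The first ball can hold the core of a focusing wave, and the second can hold its tail. The data cannot distinguish the core from the negative of the tail.

## 5. Conclusions

When the kernel degenerates on a cone, the least favourable functions include solutions of the wave equation, and the familiar two phases become four. For $\mu>1/2$, the critical local smoothing exponent $4$ appears in two places. It bounds the range of $q$ in which wavelet rules are shown to lose a power of $\varepsilon$. It is also the exact threshold in $p$ for adaptation.

The results determine exponents and not logarithmic factors. The estimator uses exponentially many tests and is not proposed as an algorithm. For $4<p<\infty$, only a lower bound on the cost of adaptation is proved. Higher dimensions are not treated.

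## 6. Proofs

### 6.1. Lower bounds

All the functions constructed here are supported in $Q$, and only the upper estimate in (3) is used. Two standard facts are needed.

- If $\|g*(f_1-f_2)\|_2\lesssim\varepsilon$, then $\mathcal R_\varepsilon(\{f_1,f_2\})\gtrsim\|f_1-f_2\|_p$.
- If $\|\partial^\gamma H\|_q\lesssim N^{|\gamma|}D$ for all $|\gamma|\le s+1$, then $\|H\|_{s,q}\lesssim N^sD$.

For $i=2,3,4$ it therefore suffices to find a real $H$ with
$$\|g*H\|_2\lesssim N^{-\beta_i},\qquad\|\partial^\gamma H\|_q\lesssim N^{|\gamma|-\kappa_i}\log N,\qquad\|H\|_p\gtrsim N^{-\ell_i}.\tag{15}$$
One then compares $0$ with $c\varepsilon N^{\beta_i}H/\log N$, taking $N^{s-\kappa_i+\beta_i}=1/\varepsilon$.

Let $\zeta$ be smooth, supported in $Q$, and equal to one near $0$. For $b$ supported in $\{N\le|\xi|\le2N\}$, define
$$\mathcal Eb(x)=\zeta(x)\int e^{2\pi i(x'\cdot\xi+ax_3|\xi|)}b(\xi)\,d\xi .$$
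With $\tilde\xi=(\xi,a|\xi|)$, we have $(\mathcal Eb)_\omega=\int\hat\zeta(\omega-\tilde\xi)b(\xi)\,d\xi$. By (3), $|g_\omega|\lesssim N^{-\nu-\mu}\langle\omega-\tilde\xi\rangle^{\nu+2\mu}$. Schur's test then gives
$$\|g*\mathcal Eb\|_2\lesssim N^{-\nu-\mu}\|b\|_2.\tag{16}$$

*Spike phase.* Take $H(x)=(\nabla^{2k}\zeta)(Nx)$ with $2k\ge\nu$, where $\nabla^2$ is the Laplacian. Then (15) follows from $|g_\omega|\lesssim\langle\omega\rangle^{-\nu}$.

*Plank phase.* Take $H=\operatorname{Re}\mathcal Eb$ with $b=N^{-3/2}\chi_0(\xi_1/N-3/2,\ \xi_2/\sqrt N)$, where $\chi_0\ge0$ is a bump function with small support. Then $\|b\|_2\asymp N^{-3/4}$. Integration by parts gives
$$|\partial^\gamma H|\lesssim N^{|\gamma|}\langle N(x_1+ax_3)\rangle^{-M}\langle\sqrt Nx_2\rangle^{-M}.$$
Also $H\gtrsim1$ where $N|x_1+ax_3|$, $\sqrt N|x_2|$ and $|x_3|$ are all small. This proves (15).

*Focusing phase.* Take $H=\operatorname{Re}\mathcal Eb$ with $b=N^{-2}\chi_1(\xi/N)$, where $\chi_1\ge0$ is a bump function on the annulus. Then $\|b\|_2\asymp N^{-1}$, and $H\gtrsim1$ on a ball of radius $c/N$. By (9), for $1\le T\lesssim N$,
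$$\|\partial^\gamma H\|_{L^q(\langle Nx_3\rangle\asymp T)}\lesssim N^{|\gamma|-3/q}\,T^{\alpha}.\tag{17}$$
Summing over dyadic $T$ proves (15).

*Dense phase.* Choose $\asymp N^2$ disjoint unit squares in the annulus. Let the $\phi_j$ be the real and imaginary parts of $N^{-1}\mathcal E\mathbb 1_S$, as $S$ runs over these squares. Let $H=\sum\gamma_j\phi_j$ with independent standard Gaussian $\gamma_j$.

Near the origin $\sum\phi_j^2\gtrsim1$, so the median $m_0$ of $\|H\|_1$ is bounded below. For $q<\infty$ we have $\mathbb E\|H\|_{s,q}\lesssim N^s$.

Use the prior $f=tH$, with $t=c\varepsilon N^{\beta_1}$ and $N^{s+\beta_1}=1/\varepsilon$. For small $c$, this $f$ lies in the ball with probability at least $7/8$. By (16), the posterior covariance of $(\gamma_j)$ is at least half the identity. Hence $f-\hat f$ is distributed as $tH'/\sqrt2$ plus an independent term, where $H'$ is a copy of $H$. By symmetry, $\|f-\hat f\|_1\ge tm_0/\sqrt2$ with probability at least $1/4$. The risk is therefore $\gtrsim t\asymp\varepsilon^{\rho_1}$.

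For $q=\infty$, use the embedding of $B^{s+3/r}_{r,\infty}$ into $B^s_{\infty,\infty}$ with $r$ large. This completes the lower bound in Theorem 1.

*Proof of Theorem 2(b).* Let $t$ attain $s^*$. Split the focusing wave as $H=H_1+H_2$ by a smooth cut-off at $\langle Nx_3\rangle\asymp N^t$, with $H_1$ the inner part. Since $\alpha(q_1)>0>\alpha(q_2)$, (17) gives
$$\|H_j\|_{s_j,q_j}\lesssim N^{L_j(t)}\le N^{s^*}.$$
Note that $s^*+\beta_4>0$, because $s^*\ge L_1(0)>-3/p$. Take $N^{s^*+\beta_4}=1/\varepsilon$ and compare $cN^{-s^*}H_1$ with $-cN^{-s^*}H_2$. This gives the stated bound.

Now let $\mu>1/2$. At $q=4$, with $s$ slightly above $3/4-3/p$, the term $\rho_4$ is strictly the smallest in (14). Fix such an $s$. Choose $q_1<4<q_2$ close to $4$ and put $s_j=s-3/4+\kappa_4(q_j)$. By continuity, both pairs are admissible and lie in the focusing phase, with the same exponent.

We have $L_1(1)=L_2(0)=s-3/4$, with $L_1$ strictly increasing and $L_2$ strictly decreasing. Hence $s^*<s-3/4$. Since $3/p<\beta_4$, the exponent $\rho^*$ is strictly smaller than the common exponent. ∎

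### 6.2. The noise passes the tests

We show that $\mathbb P(\dot B\notin\Omega)\le\varepsilon$. Conditions (T0) and (T1) involve polynomially many Gaussian variables. By (8), they all hold outside an event of probability $\varepsilon^{-C}e^{-cw^2}$.

For (T2), Lemma 1 bounds $|\ell_W|$ by the sum of two seminorms on a finite-dimensional space. The Hahn–Banach theorem gives $\ell_W=\ell_W'+\ell_W''$, where
$$|\ell'_W(u)|\lessapprox V\max_{z,I}|U_{R,I}G_R[u](z)|,\qquad|\ell''_W(u)|\lessapprox V^{2/3}R\lambda^{-1}\|u\|_2 .$$
Under (T1), $|\ell_W'(\dot B)|\lessapprox\lambda V$.

The variable $\ell''_W(\dot B)$ exceeds $w\sqrt n\,\|\ell_W''\|$ in modulus with probability at most $4e^{-cw^2n}$. This bound can be summed over all $W$ and all active quadruples. Finally,
$$V^{2/3}R\lambda^{-1}\sqrt n\lesssim V^{2/3}R\lambda^{-1}\cdot\lambda^2V^{1/3}R^{-1}=\lambda V.$$
So (T2) holds with the required probability once $C_2$ is large enough. The choice of $C_2$ does not depend on $C_1$.

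### 6.3. The main estimate

**Proposition 1.** *Let $u\in3\Omega$, $V\le N^3$ and $\lambda\ge R^{1/4}$. Suppose $G=G_R[u]$ can be written as $G'+G''$, where both terms have spectrum in the ball of radius 3 and*
$$\|G'\|_1\le\lambda^4V^{1/2},\qquad\|G''\|_4\le\lambda V^{1/4}.$$
*Then $(U_RG)^*(V)\lessapprox\lambda$.*

*Proof.* **Step 1: reductions.** Let $V'\le V$ maximise $V'^{1/4}(U_RG)^*(V')$. The hypotheses hold for $V'$ and $\lambda'=\lambda(V/V')^{1/4}$, and the conclusion for this pair implies the conclusion for $(V,\lambda)$. So assume $V'=V$, and put $\Sigma=V(U_RG)^*(V)$. Then every set $X\subset\mathcal Z$ with $|X|\le V/500$ satisfies
$$\sum_{z\in X}|U_RG(z)|\le(|X|/V)^{3/4}\,\Sigma\le\Sigma/100.\tag{18}$$

Round $\lambda$ up to a power of two. If $Jw\lambda^2>R$, the conclusion follows from (T1). If $n_0<1$, then
$$\|U_RG'\|_\infty\lesssim AR^{-3/2}=\lambda n_0^{3/4}\le\lambda,$$
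and the conclusion follows from (4) and (11). So assume that the quadruple is active.

**Step 2: an exceptional set.** Put
$$M_I(z)=\int\mathbb 1_{\Pi_I}(z-y)|G'(y)|\,dy .$$
At each $z$, call the 30 arcs with the largest $M_I(z)$ *heavy*, and the others *light*. Let $M(z)$ be the sum of $M_I(z)$ over the light arcs.

By Lemma 2, (11) and Markov's inequality, there is a set $X\subset\mathcal Z$ with $|X|\le V/500$ such that, for $z\in\mathcal Z\setminus X$,
$$M(z)\lessapprox A\theta^{-1}V^{-1/3},\qquad|U_RG''(z)|+\max_I|U_{R,I}G''(z)|\lessapprox\lambda.\tag{19}$$

**Step 3: empirical approximation.** Draw $(y_k,c_k)$, $k\le n$, independently as follows. With probability $\|G'\|_1/A$, draw $y_k$ from the density $|G'|/\|G'\|_1$ and set $c_k=\operatorname{sgn}G'(y_k)$. Otherwise set $c_k=0$. The functions $W_I$ in (13) then have mean $U_{R,I}G'$.

Fix $z\notin X$. Let $\mathcal S$ consist of one light arc, or of all the light arcs. By (10) and bounded overlap, $\sum_{I\in\mathcal S}W_I(z)$ is a sum of independent terms of size $O(AR^{-3/2}/n)=O(\lambda)$. By (19) and $\theta\ge\lambda^2/R$, its variance is
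$$\lesssim\frac AnR^{-3}M(z)+1\ \lessapprox\ \frac{A^2}{nR^2\lambda^2V^{1/3}}+1=\frac{n_0}{n}\lambda^2+1\ \lesssim\ \lambda^2 .$$
Bernstein's inequality and a union bound give a realisation in which all these sums differ from their means by $\lessapprox\lambda$. Rounding $y_k$ and $c_k$ to the grids of Section 3.1 changes each sum by at most $1$.

Choose $C_1$ so that $\Lambda$ exceeds each of the following:

- these approximation errors;
- the second bound in (19);
- the bound $3w(R\theta)^{1/2}$ that (T1) gives for $|U_{R,I}G|$.

Then, off $X$, we have $|U_{R,I}G'|\le2\Lambda$ for every arc and $|W_I|\le3\Lambda$ for every light arc. So the truncation in (13) affects only heavy arcs, and each heavy arc contributes an error of at most $5\Lambda$. Consequently
$$|W(z)-U_RG(z)|\le152\Lambda,\qquad z\in\mathcal Z\setminus X.\tag{20}$$

**Step 4: applying the test.** Let $E$ be a set of size $V$ that attains $\Sigma$. The set $E_W\setminus X$ has at least $V/2$ points, and it carries the largest values of $|W|$ off $X$. By (18) and (20),
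$$\sum_{E_W\setminus X}|W|\ge\frac12\sum_{E\setminus X}|W|\ge\frac12\,(0.99\,\Sigma-152\Lambda V).$$
Using (18) and (20) once more,
$$\operatorname{Re}\ell_W(u)\ge\sum_{E_W\setminus X}|W|-152\Lambda V-\frac{\Sigma}{100}\ge\frac\Sigma3-228\Lambda V .$$
Condition (T2) now gives $\Sigma\lessapprox\lambda V$. ∎

### 6.4. Upper bounds in Theorems 1 and 2(a)

Theorem 1 is the case of a single pair. If $p\le4$, replace each $q>4$ by $4$. This enlarges the ball and leaves the exponent equal to $\rho_1$. So assume that $q\le4$ throughout $\mathcal A$, or that $q\ge4$ throughout $\mathcal A$.

Let $f\in\mathcal B(s,q)$ and $\rho=\rho(s,q)$. The balls are bounded in $L^p$, so the event $\dot B\notin\Omega$ contributes $O(\varepsilon)$ to the risk.

On the event $\dot B\in\Omega$, the error $h=\hat f-f$ satisfies $u=g*h/\varepsilon\in3\Omega$. Moreover $h=h_1+h_2$, where $h_j\in\mathcal B(s_j,q_j)$, $(s_j,q_j)\in\mathcal A$ and $\rho(s_j,q_j)\ge\rho$. By (T0), $\|\Delta_1h\|_p\lessapprox\varepsilon$. By Bernstein's inequality and the choice of $C_0$, the blocks with $N>N_\varepsilon$ contribute $O(\varepsilon)$.

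Fix $2\le N\le N_\varepsilon$. Then $F=F[u]=F_1+F_2$, with
$$\|F_j\|_{q_j}\le A_j:=N^{3/q_j-s_j}/\sigma .$$
By (4), the bound $\|\Delta_Nh\|_p\lessapprox\varepsilon^\rho$ will follow if, for every $V\le N^3$,
$$F^*(V)\lessapprox\lambda_0:=\varepsilon^\rho(N^3/V)^{1/p}/\sigma.\tag{21}$$

For each $R$, put
$$\lambda=R^{1-\mu}\lambda_0,\qquad Z=\max\{1,\ RV^{-2/3},\ \lambda^2V^{-1/3}\}.\tag{22}$$
Call $R$ *relevant* if $\lambda\le R^{1/2}$. For relevant $R$, Lemma 3 gives
$$A_j\le\lambda_0V^{1/q_j}Z^{\alpha(q_j)_+},\qquad j=1,2.\tag{23}$$

Suppose first that some $R$ is relevant and that either $Z=1$ for this $R$, or both $q_j\ge4$. Then (21) follows at once from (23) and (4). This covers the case $\lambda_0\le1$, by taking $R=1$.

Otherwise $\lambda_0>1$, so $|F^0|\lessapprox\lambda_0$ on the grid by (T1). In view of (6), it remains to show that $(U_RG_R)^*(V)\lessapprox\lambda$ for each $R$. If $R$ is not relevant, this is (T1).

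If $R$ is relevant, then $Z>1$ and both $q_j\le4$. By (23),
$$\|R^{1-\mu}F_j\|_{q_j}^{q_j}\le\lambda^{q_j}VZ^{2-q_j/2}.$$
Split each function $R^{1-\mu}F_j$ according to whether its modulus exceeds $\lambda Z^{-1/2}$, and apply $P$ to the pieces. This gives $G_R=G'+G''$ with
$$\|G'\|_1\lesssim\lambda VZ^{3/2},\qquad\|G''\|_4\lesssim\lambda V^{1/4}.$$
There are two cases.

- If $Z=RV^{-2/3}$, then $\|U_RG'\|_\infty\lesssim\lambda$, and (4) and (11) handle $G''$.
- If $Z=\lambda^2V^{-1/3}$, then $\|G'\|_1\lesssim\lambda^4V^{1/2}$ and $R\le\lambda^2V^{1/3}\le\lambda^4$. Proposition 1 applies with a constant multiple of $\lambda$.

This proves (21). Summing over $N$ shows that the risk is $\lessapprox\varepsilon^\rho$, and $\delta$ was arbitrary. ∎

### 6.5. Proof of Theorem 2(c)

The lower bound follows from Theorem 1 and part (b). For the upper bound, use the estimator of Section 3.2 for the two pairs. On the event $\dot B\in\Omega$, we have $h=h_1+h_2$ with $h_j\in2\mathcal B(s_j,q_j)$. Follow Section 6.4 with $\rho=\bar\rho$ and $V=1$, and write $\lambda_0=N^m$.

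If $m\ge\mu-1/2$, then (T1) gives (21). If $m\le0$, then $A_j\le\lambda_0$ by Lemma 3 with $R=1$, and (21) again follows. So suppose that $m=r(\mu-1/2)$ with $0<r<1$.

Let $t_0$ maximise $\min_jL_j$ on $[0,1]$. This maximum equals $s^*$ if the two lines cross in $[0,1]$. Otherwise it equals $s_j-\kappa_4(q_j)$ for one $j$. In every case, for $j=1,2$,
$$\rho\,(L_j(t_0)+\beta_4)\le L_j(t_0),\qquad\rho\,(L_j(0)+\beta_2)\le L_j(0).$$
Take the convex combination of these inequalities with weights $r$ and $1-r$. By the equivalence (24) below, the result is $A_j\le\lambda_0N^{rt_0\alpha(q_j)}$.

Choose a dyadic $T\asymp N^{rt_0}$ with $T\le N$. By (T1), $F^0$ and the terms of (6) with $R<T$ are $\lessapprox T^{\mu-1/2}\lesssim\lambda_0$ on the grid. The operators $U_R$ with $R\ge T$ sum to convolution with the kernel (5) built from $\eta$ at scale $T$. By (9), that kernel has $L^{q'}$ norm $O(T^{-\alpha(q)})$ for every $q$. These terms therefore contribute $\lesssim\sum_jA_jT^{-\alpha(q_j)}\lesssim\lambda_0$. ∎

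### 6.6. Proof of Corollary 1

Let $\tilde g_\omega=(1+\operatorname{dist}(\omega,\Gamma))/\langle\omega\rangle$, which is of conic type $(0,1)$. Since $|g_\omega|\lesssim\tilde g_\omega$, Section 6.1 proves the lower bounds.

For the upper bounds, fix $\omega'$. Let $S$ be the set of integers $k$ with $\operatorname{dist}((\omega',k),\Gamma)<1$. Its cardinality is bounded. On $S$ we have $\tilde g\asymp\langle\omega'\rangle^{-1}$. Off $S$ we have $|g|\asymp\tilde g\gtrsim\langle\omega'\rangle^{-1}$.

The Turán–Nazarov inequality [15] bounds the $L^2(\mathbb T)$ norm of a trigonometric polynomial by a constant times its $L^2$ norm on an interval. The constant depends only on the number of terms and the length of the interval. If $f\in L^2$ is supported in $Q$, then $\sum_kf_{\omega',k}e^{2\pi ikx_3}$ vanishes on an interval of length $1/2$. Hence
$$\sum_{k\in S}|f_{\omega',k}|^2\lesssim\sum_{k\notin S}|f_{\omega',k}|^2 .$$
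Summing over $\omega'$ gives $\|\tilde g*f\|_2\lesssim\|g*f\|_2$.

So there is a bounded operator $\mathcal T$ on $L^2$ with $\mathcal T(g*f)=\tilde g*f$ for all such $f$. Add to $\mathcal T\dot Y$ independent Gaussian noise with covariance $\varepsilon^2(\|\mathcal T\|^2-\mathcal T\mathcal T^*)$. The result is model (1) with kernel $\tilde g$ and noise level $\|\mathcal T\|\varepsilon$. The upper bounds therefore transfer. ∎

### 6.7. Auxiliary lemmas

**Lemma 1.** *Let $\theta\ge wR^{-1/2}$, and let $E\subset\mathcal Z$ with $|E|=V$. For every complex trigonometric polynomial $u$,*
$$\sum_{z\in E}|U_RG_R[u](z)|\lessapprox V\max_{z\in\mathcal Z,\ I\in\mathcal I_\theta}|U_{R,I}G_R[u](z)|+V^{2/3}R(R\theta)^{-1/2}\|u\|_2 .$$

*Proof.* Write $\theta=J^{-k}$ and $v_I=U_{R,I}G_R[u]$. For a coarser $J$-adic arc $I'$, put $v_{I'}=\sum_{I\subset I'}v_I$.

At a point $z$, call a child $I$ of $I'$ *significant* if $|v_I(z)|\ge|v_{I'}(z)|/(2J)$. One of the following holds.

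- There are three significant children at pairwise cyclic index distance at least 4. Then $|v_{I'}|\le2J|v_{I_1}v_{I_2}v_{I_3}|^{1/3}$.
- There are at most 14 significant children. Then $|v_{I'}|\le28\max_I|v_I|$, the maximum being over the children.

Iterating this alternative, and using $28^k\le N^\delta$, gives
$$|U_RG_R|\lessapprox\max_{I\in\mathcal I_\theta}|v_I|+\Big(\sum_{I'}\sum_{I_1,I_2,I_3}|v_{I_1}v_{I_2}v_{I_3}|\Big)^{1/3}.$$
Here $I'$ runs over all the coarser arcs, and the inner sum runs over separated triples of its children.

Split each $v_{I_i}$ into the shells $l\le R\varsigma<l+1$, $l\in\mathbb Z$. By (7), the $l$th piece has $L^2(\mathbb T_N)$ norm $O(R\langle l\rangle^{-10}\|u_{I'}\|_2)$, where $u_{I'}$ is the part of $u$ with angular frequency in $3I'$.

Multiply each piece by $\varphi(z/N)$, where $\varphi$ is a Schwartz function with compact spectrum and $|\varphi|\ge1$ on the unit cube. This moves the spectrum by $O(1/N)$. After a modulation in $t$, (12) applies with $\vartheta=|I'|\ge\theta$. Summing over the shells and passing to the grid gives
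$$\sum_{z\in\mathcal Z}|v_{I_1}v_{I_2}v_{I_3}|\lessapprox R^3(R\theta)^{-3/2}\|u_{I'}\|_2^3 .$$
At each of the $k$ scales, $\sum_{I'}\|u_{I'}\|_2^3\lesssim\|u\|_2^3$. Hölder's inequality on $E$ completes the proof. ∎

**Lemma 2.** *The function $M$ in the proof of Proposition 1 satisfies*
$$\sum_{z\in\mathcal Z}M(z)^3\lesssim w^3\theta^{-3}\|G'\|_1^3 .$$

*Proof.* Call three arcs *separated* if their pairwise cyclic index distances are at least 8. Any two arcs exclude at most 30 choices for a third. Therefore
$$M(z)^3\le\sum_{\text{separated}}M_{I_1}(z)M_{I_2}(z)M_{I_3}(z).$$
Expand the right side and lift to $\mathbb R^3$. Only boundedly many periods are involved, and each point lies in boundedly many sets $\Pi_I$. So it suffices to fix $y_i=(x_i,t_i)$, $i=1,2,3$, and to show that $O(w^3\theta^{-3})$ grid points $z$ satisfy $z-y_i\in\Pi_{I_i}$ for some separated triple.

On the grid cell around such a point, the unit vectors $\mathbf e_i=(x-x_i)/|x-x_i|$ are pairwise $\gtrsim\theta$ apart. Consider the map
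$$\Phi(x,t)=\big(|x-x_i|-a(t-t_i)\big)_{i=1}^3 .$$
It sends these cells into a cube of side $O(w)$. The modulus of its Jacobian is $2a$ times the area of the triangle $\mathbf e_1\mathbf e_2\mathbf e_3$, which gives
$$|\det D\Phi|=\frac a2\prod_{i<j}|\mathbf e_i-\mathbf e_j|\gtrsim\theta^3 .$$
Within these cells, each preimage of a given value is a non-degenerate solution of three quadratic equations. By Bézout's theorem there are at most eight. The area formula then bounds the total volume of the cells by $O(w^3\theta^{-3})$. ∎

**Lemma 3.** *Let $(s,q)$ be admissible and $0<\rho\le\rho(s,q)$. Let $1\le R\le N$ and $1\le V\le N^3$, and define $\lambda_0,\lambda,Z$ by (21) and (22). If $\lambda\le R^{1/2}$, then*
$$N^{3/q-s}/\sigma\le\lambda_0V^{1/q}Z^{\alpha_+}.$$

*Proof.* Write $V=N^v$, $Z=N^d$, $\lambda_0=N^m$ and $R=N^r$. Put $\ell=(3-v)/p$ and $\beta=\nu+3/2+m$. The definition of $\lambda_0$ says that $\varepsilon^{\rho-1}=N^{\beta-\ell}$. Hence, for any real $b$, and with $\kappa=(3-v)/q-b$,
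$$N^{3/q-s}/\sigma\le\lambda_0V^{1/q}N^{b}\iff\rho\,(s-\kappa+\beta)\le s-\kappa+\ell.\tag{24}$$

Take $b=d\alpha_+$. The inequality on the right of (24) is affine in $(v,d,m)$. It remains true when $d$ increases or $m$ decreases. By (14), it holds at the four points
$$p_1=(3,0,\mu-\tfrac12),\quad p_2=(0,0,0),\quad p_3=(\tfrac32,0,\mu-\tfrac34),\quad p_4=(0,1,\mu-\tfrac12).$$

Put $t=\min\{1,\,d+v/3\}$ and $k=(r-t)_+$. Since $r\le1$ and $r\le d+2v/3$, we have $k\le v/3$. Give $p_1,p_2,p_3,p_4$ the weights
$$v/3-k,\qquad1-t-k,\qquad2k,\qquad t-v/3 .$$
These are non-negative and sum to one. The resulting point is $(v,d',m')$, where
$$d'=t-v/3\le d,\qquad m'=(\mu-\tfrac12)t+(\mu-1)k .$$

It remains to check that $m\le m'$. Since $\lambda^2\le R$ and $\lambda^2\le ZV^{1/3}$,
$$m\le(\mu-1)r+\tfrac12\min\{r,t\}.$$
If $r\le t$, the right side equals $(\mu-\frac12)r$, which is at most $m'$. If $r>t$, it equals $m'$. So (24) holds at $(v,d,m)$. ∎
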